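# Non-stochastic Control with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a linear system whose matrices fluctuate randomly, while the disturbances and convex costs are adversarial. Each comparator is charged for the noise that its own trajectory would generate. The difficulty depends on whether the fluctuation is revealed after each round. If it is, we give a polynomial-time controller with $\widetilde O(\sqrt{T(1+P_T)})$ dynamic policy regret against every mean-square stable sequence of feedback gains with path length $P_T$. This holds for Lipschitz or quadratic costs and for any noise of finite variance. The controller learns in a space of superpolynomial dimension by finding the few directions that matter for feedback policies. If the fluctuation is hidden, the minimax regret against a $p$-parameter class of gains is $T^{1-\Theta(1/p)}$, even for one known convex cost and arbitrarily weak Gaussian noise. Quadratic costs restore $\widetilde O(\sqrt T)$ regret, but approaching the best gain within any constant factor is then NP-hard.

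## 1 Introduction

Online non-stochastic control (Agarwal et al., 2019) treats control as a game against an adversary. In round $t$ the controller applies an input $u_t$ and pays a convex cost $c_t(x_t,u_t)$, and the state moves to $Ax_t+Bu_t+w_t$. Costs and disturbances are arbitrary. Efficient controllers have $\widetilde O(\sqrt T)$ regret against the best linear feedback. Zhao, Yan, Wang and Zhou (2023) obtained $\widetilde O(\sqrt{T(1+P_T)})$ regret against changing policies of path length $P_T$.

This theory takes the matrices to be deterministic. Actuators whose error grows with the command, lossy links and fluctuating parameters lead instead to

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad [A_t\ B_t]=[A\ B]+\Delta_t, \tag{1}$$

where the $\Delta_t$ are i.i.d. with mean zero. Write $z_t=(x_t,u_t)$. The synthetic experiments of Zhao et al. use such a system and absorb $\Delta_tz_t$ into the disturbance. Doing so charges every comparator for the learner's noise, and Example 1 shows that the true regret can then be linear. We study the true *dynamic policy regret*

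$$\text{D-Regret}_T(K_{1:T})=\mathbb E\sum_{t=1}^Tc_t(z_t)-\mathbb E\sum_{t=1}^Tc_t(z_t^K), \tag{2}$$

where $z^K$ is the trajectory of (1) under $u_t=K_tx_t$. The path length is $P_T=\sum_{t\ge2}\|K_t-K_{t-1}\|_{\rm op}$.

Multiplicative noise removes both foundations of the existing theory. First, state feedback is no longer a fixed linear function of past disturbances, so the usual convex parameterization does not contain it. Second, unless $\Delta_t$ is revealed, the controller cannot recover $w_t$ and so cannot simulate other policies. We show that the first obstacle can be overcome and that the second, in general, cannot.

The main contributions are as follows.

- **Revealed noise.** We attain $\widetilde O(\sqrt{T(1+P_T)})$ regret in polynomial time for Lipschitz or quadratic costs (Theorem 5). The noise may be large and heavy-tailed, since only mean-square stability is used.
- **Hidden noise and convex costs.** The minimax regret is $T^{1-\Theta(1/p)}$ for $p$-parameter classes (Theorem 6). Thus no bound polynomial in the dimension has a fixed exponent below one, even with known stable dynamics, a fully observed state and unlimited computation.
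- **Hidden noise and quadratic costs.** Regret $\widetilde O(\sqrt T)$ is attainable (Theorem 7), but not in polynomial time unless NP = RP (Theorem 8). The hardness applies to controllers of any form.

Section 2 reviews related work and Section 3 gives preliminaries. Sections 4 and 5 treat revealed and hidden noise, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Online Non-stochastic Control.** Agarwal et al. (2019) introduced disturbance-action control (DAC). Foster and Simchowitz (2020) obtained polylogarithmic regret efficiently for a fixed quadratic cost. Xu (2026) competes with general policy classes by simulating their trajectories. These works assume deterministic matrices. For time-varying matrices, Gradu et al. (2023) compete with DAC policies, and Lin et al. (2023) give local guarantees for nonconvex classes. Minasyan et al. (2021) consider unknown, adversarially varying matrices. They give an inefficient algorithm against state feedback and show that optimizing the gain offline is NP-hard. Our lower bounds hold when the law of the system is known, and the learner need not play a gain.

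**Multiplicative Noise.** Linear-quadratic control with multiplicative noise goes back to Wonham (1967). Gravell et al. (2021) learn the optimal gain in a stochastic setting with a fixed cost. In control over lossy networks, acknowledgments decide whether estimation and control separate (Schenato et al., 2007). The reason is the *dual effect*: an input changes the quality of later information (Bar-Shalom and Tse, 1974). Our two feedback models follow this distinction, and both lower bounds exploit the dual effect.

**More Discussions.** Our search for useful directions adapts the sequential singular value decomposition of tensor trains (Oseledets, 2011). It is close to the Fourier search of Kushilevitz and Mansour (1993) and to improper agnostic learning of matrix product states (Bakshi et al., 2025). We apply it to gradients of the control cost. To our knowledge, no earlier efficient controller has sublinear regret (2) under both multiplicative noise and adversarial disturbances.

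## 3 Preliminaries

**Problem Setup.** Let $d=d_x+d_u$, $x_1=0$ and $T\ge3$. Write $\Delta_t=\sum_{i=1}^r\xi_{t,i}N_i$, where the vectors $\xi_t$ are i.i.d. with mean zero and identity covariance. Every square-integrable law has this form with $r\le d^2$. The controller knows $T,A,B,N_{1:r}$ and the noise law, from which it can sample. Costs and disturbances are fixed before play.

After choosing $u_t$, the controller observes $c_t$ and $x_{t+1}$. In the *hidden* model this is all it observes. In the *revealed* model it also observes $\xi_t$, and therefore $w_t$. Running time counts arithmetic and standard linear algebra, noise samples and subgradient queries.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Fix $\kappa\ge1$ and $\gamma\in(0,1/2]$. The symbol $\mathsf C$ denotes a quantity bounded by a fixed polynomial in $d,\kappa,1/\gamma,\log T$. It may change from line to line.

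**Assumption 1.** We have $|w_t|\le1$ and $\|[A_t\ B_t]z\|_{L^2}\le\kappa|z|$ for all $z$.

**Assumption 2.** Each $c_t$ is convex, satisfies $0\le c_t(z)\le1+|z|^2$, and has subgradients of norm at most $1+|z|$.

We call such costs *Lipschitz* if they are 1-Lipschitz. We call them *quadratic* if $c_t(z)=z^\top Q_tz$ with $0\preceq Q_t\preceq I/2$, in which case $Q_t$ is observed.

**Definition 1.** A sequence of gains is *stable* if $\|K_t\|_{\rm op}\le\kappa$ and, with $F_t=A_t+B_tK_t$,
$$\|F_{t-1}\cdots F_sx\|_{L^2}\le\kappa(1-\gamma)^{t-s}|x|\qquad\text{for all }s\le t\text{ and all }x.$$

**Example 1 (absorbing the noise fails).** Up to scaling, consider $x^0_{t+1}=1$ and $x^1_{t+1}=(1+\sigma\xi_t)u_t+1$, with cost $(x^1)^2$. From round 2 on, constant inputs are feedback policies.

Suppose a controller has $o(T)$ regret against $u\equiv-1$ when $1+\sigma\xi_tu_t$ is frozen as the disturbance. In expectation, that regret is $\sum_{t<T}\mathbb E(1+u_t)^2+O(1)$. The controller's average cost therefore tends to $\sigma^2$. The input $u\equiv-1/(1+\sigma^2)$ has true average cost $\sigma^2/(1+\sigma^2)$, so the true regret is linear.

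**Dynamic Regret with Switching Cost.** We use the Scream algorithm as a subroutine.

**Lemma 1 (Zhao et al., 2023, proof of Theorem 2).** *Let $R,G,\lambda\ge1$. Given vectors $\hat g_t$ of norm at most $G$, Scream deterministically produces points $M_t$ in the Euclidean ball of radius $R$, each depending only on $\hat g_{1:t-1}$. For every sequence $M^*_{1:T}$ in the ball,*
$$\sum_t\langle\hat g_t,M_t-M_t^*\rangle+\lambda\sum_{t\ge2}\|M_t-M_{t-1}\|\le{\rm poly}(R,G,\lambda)\sqrt{T\Big(1+\sum_{t\ge2}\|M^*_t-M^*_{t-1}\|\Big)}.$$

Scream averages $O(\log T)$ copies of projected gradient descent. When started at zero, it uses only linear combinations and inner products of the vectors it has received.

## 4 Revealed Noise

Throughout this section, a stable constant gain $K_0$ is known. We first make the problem convex and then make it efficient.

### 4.1 A Gentle Start: a convex parameterization

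Let $\mathcal P_j$ be the space of functions of $(\zeta_1,\dots,\zeta_j)$ that are affine in each $\zeta_l\in\mathbb R^r$. Give it the $L^2$ inner product in which the $\zeta_l$ are independent copies of the noise.

Put $H=\lceil\gamma^{-1}\ln T\rceil$. A *parameter* is a tuple $M=(M^{[0]},\dots,M^{[H-1]})$, where $M^{[j]}$ is a $d_u\times d_x$ matrix with entries in $\mathcal P_j$. Its norm is given by $\|M\|^2=\sum_j\mathbb E|M^{[j]}|^2$. With $w_s=0$ for $s\le0$, the controller plays

$$u_t=K_0x_t+v_t(M_t),\qquad v_t(M)=\sum_{j<H}M^{[j]}(\xi_{t-j},\dots,\xi_{t-1})\,w_{t-j-1}. \tag{3}$$

This is DAC with coefficients that depend on the noise that has acted on each disturbance.

By linearity, $z_t=z_t^0+\sum_{s\le t}\Gamma_{t,s}v_s(M_s)$. Here $z^0$ is the trajectory of $K_0$, and the response matrix $\Gamma_{t,s}$ depends only on $\xi_{s:t-1}$. Define the convex loss
$$f_t(M)=\mathbb E\,c_t(z_t(M)),\qquad z_t(M)=z_t^0+\sum_{s\le t}\Gamma_{t,s}v_s(M).$$

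A *train of width $n$* is a function $a^\top Y_j(\zeta_j)\cdots Y_1(\zeta_1)b$ in which each $Y_l$ is affine and takes $n\times n$ matrix values.

**Lemma 2.** *There are $R,\lambda\le\mathsf C$ such that every stable sequence $K_{1:T}$ has parameters $M_t^*$ of norm at most $R$ with the following properties.*

1. *Every entry of $M_t^*$ is a train of width $d_x$.*
2. *$\sum_{t\ge2}\|M_t^*-M_{t-1}^*\|\le\mathsf C(1+P_T)$.*
3. *For every deterministic sequence $M_{1:T}$ with $\|M_t\|\le R$, the controller (3) satisfies*
$$\text{D-Regret}_T\le\sum_t\big(f_t(M_t)-f_t(M_t^*)\big)+\lambda\sum_{t\ge2}\|M_t-M_{t-1}\|+\mathsf C(1+P_T).$$

A subgradient of $f_t$ at $M_t$ is represented by the $L^2$ functions

$$g_t^{[j]}(\zeta)=\sum_{s=j+2}^t\mathbb E\big[\Gamma_{t,s}^\top\nabla c_t(z_t(M_t))\,\big|\,\xi_{s-j:s-1}=\zeta\big]\,w_{s-j-1}^\top. \tag{4}$$

### 4.2 Challenge: too many coefficients

Lemmas 1 and 2 already give the desired regret. However, $\dim\mathcal P_j=(r+1)^j$, so a parameter has $T^{\Theta(\log(r+1)/\gamma)}$ coefficients. A kernel method avoids storing them. But the feature vector of a noise window has mean squared norm $(r+1)^j$, and this size then enters its regret bound.

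We use the first property in Lemma 2 instead. Split the arguments of a train into an earlier and a later group. Viewed as a matrix indexed by these two groups, a comparator entry has rank at most $d_x$. It is therefore almost orthogonal to any matrix whose singular values are all small. A gradient of bounded norm has few large singular values, so few of its directions need to be kept.

### 4.3 Growing a Dictionary of Noise Features

A *dictionary* is a sequence of subspaces $V_0=\mathbb R$ and $V_l\subseteq V_{l-1}\otimes\mathcal P_1$ for $1\le l<H$. Let $U_l$ be the orthogonal complement of $V_l$ in $V_{l-1}\otimes\mathcal P_1$. Let $\mathcal V$ consist of the parameters whose $j$-th block has entries in $V_j$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$.

For a function $\phi$ of $\zeta_{1:l}$, define the quadratic form
$$S_l(\phi)=\sum_{j\ge l}\ \sum_{\text{entries }g\text{ of }g_t^{[j]}}\big\|\mathbb E_{\zeta_{1:l}}[\phi\, g]\big\|_{L^2}^2.$$
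It measures how much of the gradient correlates with $\phi$, whatever the later noise is.

**Lemma 3.** *Suppose $S_l(\phi)\le\varepsilon^2\|\phi\|_{L^2}^2$ for all $l$ and all $\phi\in U_l$. Then $|\langle g_t-\Pi g_t,M-M_t^*\rangle|\le\mathsf C\varepsilon$ for every $M\in\mathcal V$ and every comparator from Lemma 2.*

**Lemma 4.** *We have $\|g_t\|\le G$ for a known $G\le\mathsf C$. For Lipschitz or quadratic costs, the restriction of $S_l$ to $U_l$ and the vector $\Pi g_t$ can be estimated to accuracy $\delta$, with failure probability at most $\delta$. The time is polynomial in $\mathsf C$, $T$, $1/\delta$ and $\sum_l\dim V_l$.*

**Algorithm 1 (Dictionary Control).** Set $\varepsilon=T^{-1/2}$ and $V_l=\{0\}$ for $l\ge1$. Start Scream at zero with parameters $R,G+1,\lambda$. In each round:

1. Obtain $M_t$ from Scream and play (3). Observe $c_t,\xi_t,x_{t+1}$, and recover $w_t$.
2. For $l=1,\dots,H-1$ in order, estimate $S_l$ on the current $U_l$ within $\varepsilon^2/3$ in operator norm. Add to $V_l$ all eigenvectors whose estimated eigenvalue exceeds $2\varepsilon^2/3$.
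3. Compute $\hat g_t\in\mathcal V$ within $\varepsilon$ of $\Pi g_t$, and send it to Scream.

If a step would add more than $3G^2/\varepsilon^2$ vectors to one space, or if $\|\hat g_t\|>G+1$, use $M=0$ from then on.

**Theorem 5.** *Under Assumptions 1–2 in the revealed model, with Lipschitz or quadratic costs, Algorithm 1 runs in time ${\rm poly}(d,\kappa,1/\gamma,T)$. For every stable sequence $K_{1:T}$,*
$$\text{D-Regret}_T(K_{1:T})\le\mathsf C\sqrt{T(1+P_T)}.$$
*The algorithm does not need to know $P_T$.*

**Remark 1.** For Lipschitz costs, the dependence on $T$ and $P_T$ is optimal up to logarithms. Taking $A_t=B_t=0$ and a constant disturbance gives memoryless online convex optimization, whose lower bound is $\Omega(\sqrt{T(1+P_T)})$ (Zhang et al., 2018).

**Remark 2.** Stable linear controllers with internal memory are also covered. Append their memory to the state and its next value to the input.

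## 5 Hidden Noise

The difficulties here already arise for fixed comparators under a stronger stability condition.

**Definition 2.** A set $\mathcal K$ of gains is a *contractive class of dimension $p$* if it lies in a $p$-dimensional affine space, and every $K\in\mathcal K$ satisfies $\|K\|_{\rm op}\le\kappa$ and $\|(A_t+B_tK)x\|_{L^4}\le(1-\gamma)|x|$ for all $x$.

Let $\text{Regret}_T(\mathcal K)$ be the supremum of (2) over constant gains in $\mathcal K$. Assumptions 1–2 remain in force.

### 5.1 Convex Costs: a curse of dimensionality

**Theorem 6.** *The following hold in the hidden model.*

1. *For every contractive class of dimension $p$, some controller has $\text{Regret}_T(\mathcal K)\le\mathsf C\,T^{1-1/(p+3)}$.*
2. *Let $p\ge6$, $\sigma\in(0,1]$, $\kappa=2$ and $\gamma=1/2$. There are a system with $A=0$, $d=4p+5$ and Gaussian noise satisfying $\|\Delta_tz\|_{L^4}\le\sigma|z|$, and a contractive class of dimension $p$, with the following property. For every $T$ there is a Lipschitz cost, known in advance and used in every round, such that every controller has*
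$$\text{Regret}_T(\mathcal K)\ge\frac{T^{1-2/(p-1)}}{{\rm poly}(p,1/\sigma,\log T)}-1$$
*on some disturbance sequence.*

In particular, average regret stays inverse-polynomial for exponentially many rounds. On the same instances, revealing the noise gives $\widetilde O(\sqrt T)$ regret in polynomial time.

The construction has two parts. In the first, a signal can be separated from the noise only when the input has unit norm, so the good inputs form a sphere. In the second, the disturbances favor one small cap of this sphere. Inputs outside the cap produce noise that erases almost all evidence of its location.

### 5.2 Quadratic Costs: a computational barrier

A quadratic cost depends only on second moments, which can be estimated without bias through the noise.

**Theorem 7.** *In the hidden model with quadratic costs, every contractive class admits a controller with $\text{Regret}_T(\mathcal K)\le\mathsf C\sqrt T$.*

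This controller enumerates a net of gains. The next result shows that its inefficiency is unavoidable. We use the usual bit model, in which observations are read to polynomially many bits.

**Theorem 8.** *Fix $\alpha\ge1$, $\epsilon>0$ and a rational $\sigma\in(0,1]$. Unless ${\rm NP}={\rm RP}$, no randomized polynomial-time controller in the hidden model guarantees*
$$\mathbb E\sum_tc(z_t)\le\alpha\min_{\|K\|_{\rm op}\le1/4}\mathbb E\sum_tc(z_t^K)+{\rm poly}(d)\,T^{1-\epsilon}.$$
*This holds even when $c$ is one known quadratic cost, $A=0$, and the only noise multiplies some inputs by independent $\mathcal N(1,\sigma^2)$ factors. The comparator class in these instances is contractive with $\kappa=2$ and $\gamma=1/2$.*

Using an actuator obscures the disturbance in its coordinate. A controller that needs to read the disturbances must therefore meet its target with few actuators, which is a set cover problem.

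## 6 Conclusion

Efficient non-stochastic control extends to multiplicative noise, at the optimal dynamic regret rate, when the noise is revealed afterwards. Without that feedback, convex costs are statistically intractable and quadratic costs are computationally intractable.

Several questions remain open. Algorithm 1 uses a known noise law and an oblivious adversary, and its running time is a large polynomial. Theorem 6 leaves the constant in the exponent $\Theta(1/p)$ undetermined. Both lower bounds use structured covariances, so hidden noise with i.i.d. matrix entries may be easier.

## Appendix A. Proofs for Section 4

We use two facts. First, suppose a random matrix $Y$ satisfies $\|Yx\|_{L^2}\le a|x|$ for all fixed $x$. Conditioning shows that $\|YX\|_{L^2}\le a\|X\|_{L^2}$ whenever $X$ is independent of $Y$. Second, Assumption 2 and Cauchy–Schwarz give

$$|\mathbb Ec_t(Z)-\mathbb Ec_t(Z')|\le(1+\|Z\|_{L^2}+\|Z'\|_{L^2})\,\|Z-Z'\|_{L^2}. \tag{5}$$

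### A.1 Proof of Lemma 2

**Comparators.** Put $K_s=K_0$ for $s\le0$. The extended sequence is stable with $\kappa^2$ in place of $\kappa$, and its path length is at most $P_T+2\kappa$. Let $F(K,\zeta)$ be the closed-loop matrix for gain $K$ and noise value $\zeta$. Define
$$M_t^{*[j]}(\zeta_{1:j})=(K_t-K_0)F(K_{t-1},\zeta_j)\cdots F(K_{t-j},\zeta_1).$$
Its entries are trains of width $d_x$. Stability gives $\|M_t^*\|\le R:=2\kappa^3\sqrt{d_x/\gamma}$.

Expand $M_{t+1}^{*[j]}-M_t^{*[j]}$ by replacing one factor at a time. Each term contains one difference $K_{s+1}-K_s$. The products on either side involve consecutive gains and independent noise, so they are bounded by stability. Hence
$$\|M_{t+1}^*-M_t^*\|\le\mathsf C\sum_{s=t-H}^t\|K_{s+1}-K_s\|_{\rm op}.$$
Summing over $t$ proves the second property.

**Switching cost.** For any $v$ determined by $\xi_{1:s-1}$, stability of $K_0$ gives

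$$\|\Gamma_{t,s}v\|_{L^2}\le\mathsf C(1-\gamma)^{t-s}\|v\|_{L^2}. \tag{6}$$

Also $\|z_t^0\|_{L^2}\le\mathsf C$ and $\|v_s(M)\|_{L^2}\le\sqrt H\|M\|$. Let $J(M_{1:T})$ be the expected total cost of (3) for a deterministic sequence in the ball of radius $R$. By (5) and (6),

$$\Big|J(M_{1:T})-\sum_tf_t(M_t)\Big|\le\mathsf C\sum_{s\le t\le T}(1-\gamma)^{t-s}\|M_s-M_t\|\le\lambda\sum_{t\ge2}\|M_t-M_{t-1}\| \tag{7}$$

for some $1\le\lambda\le\mathsf C$. The last step uses the triangle inequality and $\sum_kk(1-\gamma)^k\le\gamma^{-2}$.

**Truncation.** The comparator plays $K_0x_t^K+(K_t-K_0)x_t^K$. Unrolling (1) shows that the second term equals $v_t(M_t^*)$ plus a tail of $L^2$ norm at most $\mathsf C(1-\gamma)^H\le\mathsf C/T$. By (5) and (6), its expected total cost is within $\mathsf C$ of $J(M^*_{1:T})$. Applying (7) to both $M$ and $M^*$ proves the third property. ∎

### A.2 Proof of Lemma 3

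The inner product with $M$ vanishes because $M\in\mathcal V$. Fix an entry $g$ of $g_t^{[j]}$ and the corresponding entry $m$ of $M_t^{*[j]}$. Let $\Pi_l$ be the projection onto $V_l\otimes L^2(\zeta_{l+1:j})$. Then $\Pi_0$ is the identity and $\Pi_j$ projects onto $V_j$, so
$$\langle g-\Pi_jg,m\rangle=\sum_{l=1}^j\langle g,(\Pi_{l-1}-\Pi_l)m\rangle.$$
Since $m$ is affine in $\zeta_l$, we have $(\Pi_{l-1}-\Pi_l)m=(P_{U_l}\otimes I)m$, where $P_{U_l}$ projects onto $U_l$.

Cutting the train after $\zeta_l$ writes $m$ as a sum of at most $d_x$ products. It therefore has a singular value decomposition
$$m=\sum_{i\le d_x}\sigma_i\,\phi_i(\zeta_{1:l})\,\psi_i(\zeta_{l+1:j}),$$
with unit-norm factors and $\sum_i\sigma_i\le\sqrt{d_x}\,\|m\|_{L^2}$. By Cauchy–Schwarz and the hypothesis,
$$|\langle g,(P_{U_l}\phi_i)\psi_i\rangle|\le\sqrt{S_l(P_{U_l}\phi_i)}\le\varepsilon.$$
Thus $|\langle g-\Pi_jg,m\rangle|\le H\sqrt{d_x}R\varepsilon$. Sum this over the $Hd_xd_u$ entries. ∎

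### A.3 Proof of Lemma 4

**Norm.** Test the conditional expectation in (4) against a function $v$ of $\xi_{s-j:s-1}$. By (6) and $\|\nabla c_t(z_t(M_t))\|_{L^2}\le\mathsf C$, its $L^2$ norm is at most $\mathsf C(1-\gamma)^{t-s}$. Summing over $s$ and $j$ gives $\|g_t\|\le\mathsf C$.

**Representation.** If $(\phi_a)$ is an orthonormal basis of $V_{l-1}$, then the functions $\phi_a$ and $\phi_a\zeta_{l,i}$ form an orthonormal basis of $V_{l-1}\otimes\mathcal P_1$. Store orthonormal bases of $V_l$ and $U_l$ in these coordinates. Each basis function is then a train of polynomial width and can be evaluated in polynomial time.

The coordinates of $\Pi g_t$ have the form $\mathbb E[\phi g]$. The matrix entries of $S_l$ are sums of terms

$$\mathbb E\big[\phi(\zeta)\,\phi'(\zeta')\,g(\zeta,\zeta'')\,g(\zeta',\zeta'')\big]. \tag{8}$$

Here $\zeta,\zeta'$ are independent copies of the first $l$ arguments, and $\zeta''$ contains the remaining ones.

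**Lipschitz costs.** To estimate (4) at a given argument, treat each $s$ separately. Insert the argument in positions $s-j,\dots,s-1$, sample the other noise vectors, and evaluate the integrand. The sum over $s$ is unbiased and has norm at most $\sum_s|\Gamma_{t,s}|$. This bound does not involve the inserted argument, and its second moment is at most $\mathsf C$ by (6).

Use two conditionally independent estimates of this kind in (8). The resulting sample has second moment at most $\mathsf C\,\mathbb E\phi^2\,\mathbb E\phi'^2=\mathsf C$. The same bound holds when estimating $\mathbb E[\phi g]$. Averaging, Chebyshev's inequality and a union bound over the coordinates give the claim.

**Quadratic costs.** Here $\nabla c_t(z)=2Q_tz$. Each coordinate of $z_t(M_t)$ is a sum of polynomially many trains, and each entry of $\Gamma_{t,s}$ is a train. After substituting (4), every required number is a sum of polynomially many expectations, each of a product of at most six trains.

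These trains admit a common order of their independent variables. In (8), take the early variables of each copy, then the shared variables, then the late variables of each copy. Pad each train with identity matrices. Their product is then one matrix product, whose factors are Kronecker products of polynomial size. By independence, its expectation is obtained by replacing each factor with its mean. Each variable occurs with degree at most two, so these means are known exactly. ∎

### A.4 Proof of Theorem 5

Choose the failure probabilities so that all estimates are accurate with probability at least $1-1/T$, and consider this event.

Bessel's inequality gives ${\rm tr}\,S_l\le\|g_t\|^2\le G^2$. The vectors added to $V_l$ are orthonormal and each has $S_l(\phi)>\varepsilon^2/3$. At most $3G^2/\varepsilon^2$ are therefore added. Also $\|\hat g_t\|\le G+1$, so the fallback is never used.

After step $l$, we have $S_l\preceq\varepsilon^2I$ on $U_l$, and later steps of that round leave $U_l$ unchanged. The dictionary only grows, and $M_t$ is a linear combination of $\hat g_{1:t-1}$. Thus $M_t\in\mathcal V$. Convexity and Lemma 3 give
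$$f_t(M_t)-f_t(M_t^*)\le\langle g_t,M_t-M_t^*\rangle\le\langle\hat g_t,M_t-M_t^*\rangle+\mathsf C\varepsilon.$$

The parameters $M_{1:T}$ depend only on the costs, the disturbances and the algorithm's own samples. They do not depend on the real noise. We may therefore condition on the samples and apply Lemma 2. Together with Lemma 1, this bounds the regret by
$$\mathsf C\big(\sqrt{T(1+P_T)}+T\varepsilon+1+P_T\big).$$
Since $P_T\le2\kappa T$, this has the claimed order.

The failure event contributes at most $\mathsf C$, because parameters in the ball have expected cost at most $\mathsf C$ per round. In all cases $\dim V_l\le3G^2T^2$ for $l\ge1$, so Lemma 4 gives polynomial running time. ∎

## Appendix B. Proofs for Section 5

Any controller that chooses its gains from a contractive class has $\|x_t\|_{L^4}\le1/\gamma$. Two trajectories with the same gain, noise and disturbances approach each other in $L^2$ at rate $1-\gamma$. Comparing trajectories with different gains in the same way, and using (5), shows that $\ell_t(K):=\mathbb Ec_t(z_t^K)$ is $\mathsf C$-Lipschitz on the class.

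### B.1 Proof of Theorem 6: upper bound

We use the blocking method of Arora et al. (2012). Let $\delta=T^{-1/(p+3)}$. The bound is trivial if $\delta>1/3$. Otherwise, take a $6\kappa\delta$-net of $\mathcal K$ with $N\le\delta^{-p}$ points, and divide time into blocks of length $b=\lceil1/\delta\rceil$. An incomplete last block costs at most $\mathsf Cb$.

Let $L_i(K)$ be the average cost in block $i$ if $K$ is used from the learner's current state. It is nonnegative and has second moment at most $\mathsf C$. By contraction, its mean is within $\mathsf C/b$ of the block average of $\ell_t(K)$.

Run Exp3 on the net, with one decision per block. For nonnegative losses, its expected regret against each fixed arm is at most
$$\frac{\ln N}{\eta}+\frac\eta2\sum_{i,K}\mathbb EL_i(K)^2$$
(Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1). Tuning $\eta$ gives total regret
$$\mathsf C\big(\sqrt{bTN}+T/b+T\delta+b\big)\le\mathsf C\,T\delta.\qquad∎$$

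### B.2 Proof of Theorem 6: lower bound

We work in convenient units and normalize at the end. Set
$$\delta=\tfrac12(1000T)^{-1/(p-1)},\qquad k^2=12\ln(1000T)/\delta^2,\qquad\varepsilon=c_0/(k^2p^{3/2}),$$
where $c_0$ is a small absolute constant. Note that $e^{-k^2\delta^2/12}=1/(1000T)$.

**System.** The state consists of vectors $y,a,a'\in\mathbb R^p$ and scalars $x^0,b,b',e$. The input is $(u,v)\in\mathbb R^p\times\mathbb R$. With independent standard Gaussian $\xi_t,\xi_t'\in\mathbb R^p$ and $\xi_t''\in\mathbb R$, let

$$\begin{aligned}
x^0_{t+1}&=1,&y_{t+1}&=u_t,\\
a_{t+1}&=\xi_tx_t^0+\omega_t^a,&b_{t+1}&=\langle\xi_t,u_t\rangle+\omega_t^b,\\
a'_{t+1}&=\xi_t'x_t^0+\xi_t''u_t,&b'_{t+1}&=\langle\xi_t',u_t\rangle+\xi_t''x_t^0+\psi_t,\\
e_{t+1}&=v_t-\psi_{t-1}.
\end{aligned}$$

The constant 1 and the terms in $\omega$ and $\psi$ form the disturbance. Let $\psi_0=0$, and let the other $\psi_t$ be independent and uniform on $[-1,1]$.

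For $|\theta|\le1$, the gain $K_\theta$ plays $u=\theta x^0$ and $v=b'-\langle\theta,a'\rangle$. When $|\theta|=1$ it has $v_{t+1}=\psi_t$, and hence $e\equiv0$.

**Cost.** Write $h=(y,a,b)$ and $\chi(h)=e^{-|h|^2/p}$. Define
$$c=16|e|+\sqrt{p+|h|^2}+\varepsilon\,\chi(h)\sin\big(k(b-\langle y,a\rangle)\big).$$
The Hessian of the square root is at least $p(p+|h|^2)^{-3/2}I$. The Hessian of the last term has norm $O(\varepsilon k^2(p+|h|^2)\chi(h))$. Since $(1+s)^{5/2}e^{-s}$ is bounded on $s\ge0$, the cost is convex for small $c_0$. The part depending on $h$ is also nonnegative and 2-Lipschitz.

**Disturbances.** Let $\mathbb P_0$ be the standard Gaussian law of $\omega=(\omega^a,\omega^b)$. Put $\Phi_\theta=\omega^b-\langle\theta,\omega^a\rangle$, and for a unit vector $\theta$ define
$$d\mathbb P_\theta=\big(1-\tfrac12\sin(k\Phi_\theta)\big)\,d\mathbb P_0.$$
This is a probability law by symmetry. Set $\omega_1=0$ and draw the later $\omega_t$ independently from $\mathbb P_\theta$. We truncate them in Step 4.

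For $2\le t\le T-2$, charge the input $u=u_t$ with the $h$-part of the cost in round $t+1$ and the $e$-part in round $t+2$.

**Step 1: inputs off the sphere gain nothing.** We have $b'-\langle u,a'\rangle=\psi_t+(1-|u|^2)\xi_t''$. Given $a'$, the noise in this expression is Gaussian with variance
$$\frac{(1-|u|^2)^2}{1+|u|^2}\ge(1-|u|)^2.$$
Nothing else observed before choosing $v_{t+1}$ carries information about $\psi_t$.

Let $\varsigma=\min\{1,|1-|u||\}$. Two values of $\psi_t$ at distance $\varsigma$ give observation laws within total variation $1/2$. The expected absolute errors of any estimator at these two values therefore sum to at least $\varsigma/2$. Integrating the smaller value over $[-1,0]$ gives $\mathbb E|e_{t+2}|\ge\varsigma/8$.

Let $\Lambda=\mathbb E_\theta\sqrt{p+|h|^2}$. The map $(\omega,\xi)\mapsto(-\omega,-\xi)$ preserves $|h|$ and negates $\sin(k\Phi_\theta)$, so $\Lambda$ is the same under $\mathbb P_0$. It is convex, rotation invariant and $\sqrt2$-Lipschitz in $u$. Hence it is a nondecreasing function of $|u|$, and

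$$16\,\mathbb E|e_{t+2}|+\Lambda(|u|)\ge2\varsigma+\Lambda(|u|)\ge\Lambda(1). \tag{9}$$

The comparator $K_\theta$ attains equality.

**Step 2: only inputs near $\theta$ benefit from the sine.** Since $b-\langle u,a\rangle=\Phi_u$, the last cost term has mean $\varepsilon N(u)$. By the same symmetry,
$$N(u)=-\tfrac14\mathbb E_0[\chi\cos k(\Phi_u-\Phi_\theta)]+\tfrac14\mathbb E_0[\chi\cos k(\Phi_u+\Phi_\theta)].$$
Weighting the law of $(\omega,\xi)$ by $\chi$ and normalizing gives a centered Gaussian law. Its precision matrix is at most $(1+\frac2p(3+|u|^2))I\preceq(2+|u|^2)I$. A centered Gaussian $Z$ has $\mathbb E\cos kZ=e^{-k^2{\rm Var}(Z)/2}$, so $N(u)\ge-1/4$ for all $u$.

If $|u-\theta|\ge\delta$, then

$$\frac{|u-\theta|^2}{2+|u|^2}\ge\frac{|u-\theta|^2}{4+2|u-\theta|^2}\ge\frac{\delta^2}6. \tag{10}$$

Since $\Phi_u-\Phi_\theta=\langle\theta-u,\omega^a\rangle$, this gives $N(u)\ge-1/(4000T)$.

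At $u=\theta$, Jensen's inequality gives $\mathbb E_0\chi\ge e^{-(2p+3)/p}\ge e^{-5/2}$. The variance of $\Phi_\theta$ under the weighted law is at least $2/3$. Thus
$$N(\theta)\le-\tfrac14e^{-5/2}\big(1-e^{-4k^2/3}\big)\le-0.01.$$

**Step 3: the controller cannot find $\theta$.** We have $\Phi_\theta=b-\langle\theta,a\rangle-\langle u-\theta,\xi\rangle$. Under $\mathbb P_0$, the law of $\xi$ given $(a,b)$ is Gaussian with precision $2I+uu^\top$. The likelihood ratio of $(a,b)$ under $\mathbb P_\theta$ relative to $\mathbb P_0$ is
$$1-\tfrac12\mathbb E_0[\sin k\Phi_\theta\mid a,b].$$
By (10), it is within $1/(1000T)$ of one whenever $|u-\theta|\ge\delta$. Given the inputs, the other observations do not depend on $\theta$.

Say that the controller *hits* $\theta$ if $|u_t-\theta|<\delta$ for some $t$. Couple the runs under $\mathbb P_\theta$ and $\mathbb P_0$ until the first hit. This shows that their hit probabilities differ by at most $0.001$.

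The unit ball of $\mathbb R^{p-1}$ contains a $2\delta$-separated set of size at least $(2\delta)^{-(p-1)}=1000T$. Lift it to the unit sphere of $\mathbb R^p$. A run hits at most $T$ of these points, so one of them has hit probability at most $0.001$ under $\mathbb P_0$. Fix this point as $\theta$.

**Step 4: truncation and total regret.** Replace $\omega_t$ by zero whenever $|\omega_t|>W$. Since $\mathbb P_\theta\le\frac32\mathbb P_0$, we can choose $W=O(\sqrt{p+\log T})$ so that a replacement occurs during the run with probability at most $0.001$, and $\mathbb E[|\omega_t|\mathbf 1\{|\omega_t|>W\}]\le0.001\varepsilon$.

The hit probability is now at most $0.003$, and each conditional expected charge changes by at most $0.002\varepsilon$. By (9) and Step 2, the learner's expected charge is at least $\Lambda(1)-0.003\varepsilon$ per round. The comparator's is at most $\Lambda(1)-0.008\varepsilon$. Uncharged costs are nonnegative for the learner and total $O(\sqrt p)$ for the comparator. The expected regret is therefore at least
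$$(T-3)\varepsilon/200-O(\sqrt p).$$
By averaging, some deterministic disturbance sequence gives at least this much.

**Normalization.** Multiply the coordinates $y,a,b,a',b'$ by $\beta$, and multiply $e,v$ by $\beta^2$. Here $\beta$ is a small constant times $\sigma/\sqrt p$. The noise and all closed-loop matrices then have $L^4$ gain $O(\beta\sqrt p)$, so the conditions on the system and the class hold.

Next divide all disturbances by a factor $O(W)$ so that $|w_t|\le1$. By linearity this rescales the trajectories and leaves the system unchanged. Express $c$ in the new units and divide it by a sufficiently large ${\rm poly}(p,1/\sigma,\log T)$. It is then 1-Lipschitz and satisfies Assumption 2, and the additive loss is at most one. Substituting the value of $\varepsilon$ finishes the proof. ∎

### B.3 Proof of Theorem 7

Take a $1/T$-net of $\mathcal K$ with $N$ points, so that $\ln N\le\mathsf C$. Let $H=\lceil\gamma^{-1}\ln T\rceil$. Redefine $\ell_t(K)$ by starting the trajectory from zero in round $t-H$, which changes it by at most $\mathsf C/T$. The first $H$ rounds cost at most $\mathsf C$, and we set their loss estimates to zero.

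**Estimates.** The loss $\ell_t(K)$ is a known linear function of the matrices $w_sw_{s'}^\top$ for $t-H\le s,s'<t$, with coefficients bounded by $\mathsf C$. The controller observes $\hat w_s=x_{s+1}-[A\ B]z_s=w_s+\Delta_sz_s$. Define $\hat\ell_t(K)$ by replacing $w_sw_{s'}^\top$ with
$$\hat w_s\hat w_{s'}^\top-\mathbf 1\{s=s'\}\sum_iN_iz_sz_s^\top N_i^\top.$$
The vectors $\Delta_sz_s$ are martingale differences, so $\hat\ell_t$ is unbiased given the history at round $t-H$. Moreover,
$$a_t:=\|\hat\ell_t\|_\infty\le\mathsf C\sum_{s=t-H}^t(1+|x_s|^2).$$

**Algorithm.** The estimates may be heavy-tailed, so we release them gradually. Let $q_0=0$, and let $\rho\le\mathsf C$ be specified below. Obtain $\tilde\ell_t$ by clipping each coordinate of $q_{t-1}+\hat\ell_t$ to $[-\rho,\rho]$. Keep the remainder $q_t=q_{t-1}+\hat\ell_t-\tilde\ell_t$.

Let $\nu=T^{-1/2}$ and $\eta=\nu/(2\rho)$. Starting from the uniform distribution, update $\pi_{t+1}\propto\pi_te^{-\eta\tilde\ell_t}$. Then $\pi_{t+1}\ge(1-\nu)\pi_t$, and so $\|\pi_{t+1}-\pi_t\|_1\le2\nu$.

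Draw $K_1\sim\pi_1$. After each round, keep the gain with probability $1-\nu$, using an independent coin. Otherwise draw a new gain from $(\pi_{t+1}-(1-\nu)\pi_t)/\nu$. This is a constant-rate variant of the lazy sampling of Geulen et al. (2010).

**Cost of the algorithm.** Let $\mathbf e_K$ be the point mass at $K$. The sampling rule gives
$$\mathbb E[\mathbf e_{K_{t+1}}-\pi_{t+1}]=(1-\nu)\,\mathbb E[\mathbf e_{K_t}-\pi_t]=0.$$
Resampling occurs in a given window of $H$ rounds with probability at most $H\nu$, independently of the system noise. Contraction and unbiasedness therefore give
$$\mathbb Ec_t(z_t)\le\mathbb E\ell_t(K_{t-H})+\mathsf C\nu=\mathbb E\langle\pi_{t-H},\hat\ell_t\rangle+\mathsf C\nu\le\mathbb E\langle\pi_t,\hat\ell_t\rangle+\mathsf C\nu.$$
The exponential weights bound for $\tilde\ell_t$, followed by summation by parts, yields

$$\sum_t\langle\pi_t-\mathbf e_K,\hat\ell_t\rangle\le\frac{\ln N}\eta+\eta\rho^2T+2\|q_T\|_\infty+2\nu\sum_t\|q_t\|_\infty. \tag{11}$$

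**The remainder.** It remains to show that $\mathbb E\|q_t\|_\infty\le\mathsf C$. Contraction gives
$$|x_{s+1}|^2\le(1-\gamma)|x_s|^2+1/\gamma+D_s,$$
where the $D_s$ are martingale differences of variance at most $\gamma^{-4}$. Summing over an interval $I$ that starts at $s_0$ gives
$$\gamma\sum_{s\in I}|x_s|^2\le|x_{s_0}|^2+|I|/\gamma+\sum_{s\in I}D_s.$$
Hence $\Sigma_n:=\sum_{t-n<i\le t}a_i$ satisfies $\Sigma_n\le C_1n+Y_n$, with $C_1\le\mathsf C$ and $\mathbb EY_n^2\le\mathsf Cn$. Here $a_i=0$ for $i\le0$.

Take $\rho=2C_1+1$. Since $\|q_t\|_\infty\le(\|q_{t-1}\|_\infty+a_t-\rho)_+$,
$$\|q_t\|_\infty\le\max_{n\le t}(\Sigma_n-\rho n)_+\le\sum_{m=2^i\le t}(Y_{2m}-m)_+.$$
Each summand has mean at most $\mathbb EY_{2m}^2/(4m)\le\mathsf C$, and there are $O(\log T)$ summands. The expectation of (11) is therefore at most $\mathsf C\sqrt T$. ∎

### B.4 Proof of Theorem 8

We use the following result of Bellare et al. (1993), in the form given by Arora et al. (1997). For every constant $L>1$, given a set system and an integer $k$, it is NP-hard to distinguish two cases:

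- **Yes:** some $k$ sets cover every element exactly once.
- **No:** there is no cover with fewer than $Lk$ sets.

Take $L=16\alpha$, and let $D\in\{0,1\}^{m\times n}$ be the incidence matrix of $m$ elements and $n$ sets. We may assume $n\ge Lk$. Otherwise it suffices to check whether all the sets together form a cover.

**Instance.** Let $\beta=1/(4n)$ and $\tau=\sigma\beta/(8n)$. The state is $(x^0,x^1,x^2)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, and the input is $(u^1,u^2)\in\mathbb R^n\times\mathbb R^n$. With $\odot$ denoting the coordinatewise product, set
$$x^0_{t+1}=\tfrac12,\qquad x^1_{t+1}=(\mathbf 1+\sigma\xi_t)\odot u^1_t+\tau\psi_t,\qquad x^2_{t+1}=u^2_t-\tfrac\tau4\psi_{t-1}.$$
Here $\xi_t$ is standard Gaussian, $\psi_0=0$, and the other $\psi_t$ are independent uniform sign vectors. The cost is
$$c(z)=\frac{|Du^1-\beta x^0\mathbf 1|^2+|x^2|^2}{4mn}.$$
Assumptions 1–2 hold. Also $\|B_tu\|_{L^4}\le2|u|$, so the gains of norm at most $1/4$ form a contractive class. Put $\mu=\tau^2/(64mn)$.

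**An exact cover gives a cheap gain.** Let $\theta\in\{0,1\}^n$ indicate an exact cover of size $k$. Use
$$u^1=\beta\theta x^0,\qquad u^2=\tfrac14(\mathbf 1-\theta)\odot x^1.$$
This gain has norm at most $1/4$. The first cost term vanishes, and $x^2_{t+1}=-\frac\tau4\theta\odot\psi_{t-1}$. The total cost is therefore at most $k\mu T$.

**A cheap controller exhibits a small cover.** For $2\le t\le T-2$, let $J_t=\{i:|u^1_{t,i}|\ge\beta/(4n)\}$.

If $J_t$ is not a cover, then some coordinate of $Du^1_t$ has magnitude at most $\beta/4$, while its target is $\beta/2$. The first cost term in round $t$ is then at least $\beta^2/(64mn)\ge n\mu$.

For $i\in J_t$, the noise in $x^1_{t+1,i}$ has standard deviation at least $2\tau$. The observation laws for the two values of $\psi_{t,i}$ are within total variation $1/2$. Thus $u^2_{t+1,i}\psi_{t,i}\le0$ with conditional probability at least $1/4$. It follows that the second cost term in round $t+2$ has conditional mean at least $|J_t|\mu/4$.

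Call round $t$ *good* if $J_t$ is a cover with fewer than $Lk$ sets. Every other round accounts for conditional expected cost at least $4\alpha k\mu$, and distinct rounds account for distinct cost terms. If no round is good with probability at least $1/2$, the expected total cost is at least $2\alpha k\mu(T-3)$. In the Yes case, for a sufficiently large $T={\rm poly}(m,n)$, this exceeds the guaranteed bound $\alpha k\mu T+{\rm poly}(d)T^{1-\epsilon}$.

Now simulate the controller and accept if a good round occurs. Gaussian observations can be generated to the required precision in polynomial time with negligible statistical error. The procedure accepts Yes instances with constant probability and never accepts No instances. Hence NP = RP. ∎
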